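# Degree Bounded Partitions into Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the ground set of a matroid be the union of $k$ disjoint bases, and let $H$ be a hypergraph of maximum degree $\Delta$ on it. We show that one can find in polynomial time a partition into exactly $k$ bases, each of which has $O(|e|/k+\log 2\Delta)$ elements in every hyperedge $e$. The hidden constant is absolute, the logarithmic term cannot be avoided, and each basis may have its own hypergraph. Consequently, given costs and upper bounds $g(e)$, one can find $k$ disjoint bases of total cost at most OPT, each with $O(g(e)+\log 2\Delta)$ elements in every $e$. Here OPT is the minimum cost of $k$ disjoint bases that all obey the bounds. These guarantees lose a constant factor and concern upper bounds only. Applications include packings of crossing spanning trees, the existence of decompositions into thin trees, and scheduling under a matroid constraint.

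## 1. Introduction

Király, Lau and Singh [15] proved that degree constraints can be imposed on a matroid basis at no loss in cost and with a small violation. If each element is in at most $\Delta$ constraints, upper bounds are exceeded by at most $\Delta-1$. Through matroid union, their theorem also applies to $k$ disjoint bases, such as $k$ edge-disjoint spanning trees. It then controls only the union, and one of the trees may receive almost all the edges at a vertex.

We ask whether the $k$ bases can be controlled individually. This is a problem of a different kind. A basis whose complement splits into $k-1$ bases is a common basis of two matroids, and common bases in general cannot be rounded with small error. For example, take the midpoint of the two perfect matchings of a long even cycle, and let the two matchings be the constraints. We show that for partitions into bases this obstacle costs at most a constant factor, in every matroid.

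### 1.1. Bounded Degree Basis Partition

Let $M$ be a matroid on an $n$-element set $V$, with rank function $r$, given by an independence oracle. A *$k$-block* is a union of $k$ disjoint bases. In the BOUNDED DEGREE BASIS PARTITION problem, $V$ is a $k$-block, and we look for a partition into $k$ bases in which no basis has much more than its share $|e|/k$ of any hyperedge $e$.

For general matroids, the known results handle very few constraints. Akrami, Liu, Raj and Végh [2] balance one set, or two disjoint sets, up to an additive constant. They conjecture an additive bound depending only on $\ell$ for $\ell$ disjoint sets. Bérczi, Liu, Reis and Tarnawski [7] balance one weight function.

For the vertex degrees of spanning trees, Hörsch [12] obtains additive error $O(\log k)$; see also [13] for $k=2$. Other results relax the partition. Colouring theorems for matroid intersections [1, 3] use more than $k$ independent sets, and Barman [5] balances Lipschitz set functions with parts of rank at least $r(V)/2$. To our knowledge, no bound of the form $O(|e|/k)+f(\Delta)$ was known for general matroids.

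Our main result is the following. Logarithms are to base 2, and $\Delta\ge1$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. Let $V$ be a $k$-block, and let $H_1,\dots,H_k$ be hypergraphs on $V$, each of maximum degree at most $\Delta$. The algorithm partitions $V$ into bases $B_1,\dots,B_k$ such that*
$$|B_i\cap e|\le C\left(\frac{|e|}{k}+\log 2\Delta\right)\qquad\text{for all } i \text{ and all } e\in E(H_i).$$
*More generally, $\log2\Delta$ can be replaced by any given positive integers $t_e$ such that each $H=H_i$ satisfies*
$$\sum_{e\in E(H):\,v\in e}2^{-t_e}\le 1\qquad\text{for all }v\in V.\tag{1}$$

Remark 1 shows that the logarithmic term is necessary, even for a single basis of a partition matroid. For small $\Delta$, a simpler argument gives explicit constants.

**Theorem 2.** *Let $V$ be a $k$-block and $H$ a hypergraph on $V$ of maximum degree $\Delta$. In polynomial time one can partition $V$ into $k$ bases, each with at most $12|e|/k+108\Delta$ elements in every $e\in E(H)$.*

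Both theorems are proved by repeatedly splitting a block in two. For a single split we obtain lower bounds as well.

**Theorem 3.** *Let $V$ be a $k$-block, $H$ a hypergraph on $V$ of maximum degree $\Delta$, and $2\le a\le k-2$. In polynomial time one can find an $a$-block $X$ such that $V\setminus X$ is a $(k-a)$-block and*
$$\Big|\,|X\cap e|-\frac ak|e|\,\Big|\le \frac{2|e|}{k}+18\Delta\qquad\text{for all }e\in E(H).$$

The proofs use chains of tight sets and a counting argument, as in [15], with the chains refined over time as in [16]. With two exact matroid constraints, the count fails at elements that are paired with another fractional element in both chains. The new step is to *release* these elements from their hyperedges while keeping every matroid constraint. However many elements are released, they can be collected in just two bases at the end. Two further bases, chosen in advance to be light, then repair the error through exchanges.

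### 1.2. Minimum Bounded Degree Basis Packing

In the MINIMUM BOUNDED DEGREE BASIS PACKING problem we are given an arbitrary matroid, rational costs, an integer $k$, a hypergraph $H$ of maximum degree $\Delta$, and integer bounds $g(e)\ge 0$. We seek $k$ disjoint bases of minimum total cost, each with at most $g(e)$ elements in every hyperedge $e$. The case $k=1$ is the upper bound problem of [15], so even feasibility is NP-hard.

**Theorem 4.** *For a feasible instance with optimum OPT, one can find in polynomial time $k$ disjoint bases of total cost at most OPT, each with $O(g(e)+\log2\Delta)$ elements in every $e\in E(H)$. The hidden constant is absolute.*

Section 2 gives applications. Theorems 1–3 are proved in Section 3, and Theorem 4 in Section 4.

## 2. Applications

### 2.1. Minimum Crossing Spanning Tree Packing

We are given a graph with edge costs, an integer $k$, and edge sets $F_1,\dots,F_m$ with bounds $g_1,\dots,g_m$. Each edge lies in at most $d$ of the sets. We want $k$ edge-disjoint spanning trees of minimum total cost, each with at most $g_j$ edges in $F_j$ for every $j$.

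**Corollary 1.** *For a feasible instance, one can find in polynomial time $k$ edge-disjoint spanning trees of total cost at most OPT, each with $O(g_j+\log 2d)$ edges in every $F_j$.*

**Proof.** Apply Theorem 4 to the graphic matroid, with the sets $F_j$ as hyperedges. ∎

### 2.2. Decomposition into Thin Trees

A spanning tree is *$\alpha$-thin* if it contains at most an $\alpha$ fraction of every cut. A recent preprint [17] shows that a $k$-edge-connected graph has one $O(1/k)$-thin tree. At the price of a logarithmic factor, all the trees of a decomposition can be made thin.

**Corollary 2.** *If a graph on $p\ge2$ vertices is the union of $k$ edge-disjoint spanning trees, then it has a decomposition into $k$ spanning trees that are all $O((\log p)/k)$-thin.*

**Proof.** Let the hyperedges be the cuts. Every cut has at least $k$ edges, so for each integer $j\ge1$ there are at most $p^{2j}$ cuts of size at most $jk$ [14]. For a cut $e$, put $j=\lceil |e|/k\rceil\le 2|e|/k$ and $t_e=\lceil3j\log p\rceil$. Then $\sum_e2^{-t_e}\le\sum_{j\ge1}p^{-j}\le1$, and Theorem 1 applies. ∎

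This hypergraph has exponential size, so we claim only existence here.

### 2.3. Scheduling under a Matroid Constraint

The elements of $V$ are jobs to be assigned to $k$ machines, and the jobs of each machine must be independent in $M$. Each machine has $d$ resources. Job $v$ uses $p_{ij}(v)\ge0$ units of resource $j$ if it is placed on machine $i$.

**Corollary 3.** *If $V$ can be partitioned into $k$ independent sets, then one can find in polynomial time such a partition $I_1,\dots,I_k$ with*
$$p_{ij}(I_i)\le 2C\Big(\frac{p_{ij}(V)}{k}+\log 2d\cdot\max_vp_{ij}(v)\Big)\qquad\text{for all }i,j.$$

**Proof.** Take any partition into $k$ independent sets and extend each part to a basis by adding new parallel copies of elements. The new ground set is a $k$-block. Scale each nonzero $p_{ij}$ to have maximum 1. Let $H_i$ consist of the nonempty sets
$$e_{jq}=\{v\in V:2^{-q-1}<p_{ij}(v)\le2^{-q}\},\qquad 1\le j\le d,\quad q=0,1,2,\dots$$
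Its maximum degree is at most $d$. Apply Theorem 1 and discard the copies. Then $p_{ij}(I_i)\le\sum_q2^{-q}C(|e_{jq}|/k+\log2d)$, which gives the bound. ∎

For identical machines, both $p_{ij}(V)/k$ and $\max_vp_{ij}(v)$ are lower bounds on the optimal maximum load. Hence this is an $O(\log2d)$-approximation for vector scheduling under a matroid constraint. The case $d=1$ was treated, with a better constant, in [7].

For $d=1$ and different machines, we may read the jobs as chores and the machines as agents with different additive costs. Each agent then pays at most a constant times her minimax share, which is the least possible cost to her of the worst bundle in a feasible partition.

## 3. Bounded Degree Basis Partition

We use three standard facts.

* **(F1)** A set $X$ is a $j$-block if and only if $|X|=j\,r(V)$ and $|X\cap S|\le j\,r(S)$ for all $S\subseteq V$. A partition into bases can be found in polynomial time. This is Edmonds' matroid partition theorem; see [18, Chapter 42].
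* **(F2)** If $T$ and $R$ are disjoint bases and $Z\subseteq T$, then there is $R'\subseteq R$ such that $Z\cup R'$ and $(T\setminus Z)\cup(R\setminus R')$ are both bases [8]. The set $R'$ can be found in polynomial time [9].
* **(F3)** Suppose that $x(S)\le j\,r(S)$ for all $S$. The sets attaining equality are closed under union and intersection, and the characteristic vectors of any maximal chain of them span those of all of them. See the proof of [15, Claim 3.1].

### 3.1. Steering a fractional point

We first isolate the part of the argument that deals with hyperedges. A *descent* starts at a point $z=z^0\in[0,1]^V$ and has at most $n$ rounds. In each round we are given a nonempty set $A\subseteq V$ of *active* elements and a polytope $Q\subseteq[0,1]^V$ such that:

* $A$ is contained in the active set of the previous round;
* $z$ is in the relative interior of $Q$, and the coordinates outside $A$ are constant on $Q$;
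* $\dim Q\ge|A|/6$.

We must move $z$ to a point of our choice on the relative boundary of $Q$.

In our uses, $Q$ comes from a face of a polytope that has a $0,\pm1$ constraint matrix and a polynomial time separation routine, by a one-to-one map that replaces some coordinates with constants. So its direction space, and the point where a ray leaves it, can be computed in polynomial time.

**Lemma 3.1.** *Let $H$ be a hypergraph on $V$. A descent can be steered in polynomial time so that $|z(e)-z^0(e)|\le\eta_e$ for all $e\in E(H)$, for either of the following choices:*

*(a) $\eta_e=6\Delta$, where $\Delta$ bounds the degrees of $H$;*

*(b) $\eta_e=151\sqrt{|e|\,(t_e+\log4|e|)}$, where the positive integers $t_e$ satisfy (1).*

Empty hyperedges are ignored throughout. Part (a) is the argument of Beck and Fiala [6]. Part (b) adapts the Gram matrix method of Guo, Fang and Lu [11], which builds on [4, 10]. The concave barriers, the Gram matrix and the two trace arguments below come from that line of work.

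**Proof of (a).** Fewer than $|A|/6$ hyperedges have more than $6\Delta$ active elements. Hence some nonzero direction of $Q$ preserves $z(e)$ for all of them, and we follow it to the boundary. Thus $z(e)$ first changes when at most $6\Delta$ elements of $e$ can still move. ∎

**Proof of (b).** Put $K=120$, $s_e=t_e+\log4|e|$ and $\lambda_e=\sqrt{s_e/|e|}$. Call $e$ *watched* if $\lambda_e\le1/K$ and $|e\cap A|\ge K$. For each pair $j=(e,\sigma)$ with $e$ watched and $\sigma=\pm1$, define
$$u_j(z)=\sigma\lambda_e\big(z(e)-z^0(e)\big)-K\lambda_e^2\sum_{v\in e}\big(z_v-\tfrac12\big)^2-s_e,\qquad w_j=\exp(u_j).$$
Write $e_j=e$ and $\lambda_j=\lambda_e$, and let $\chi_j\in\mathbb R^A$ be the characteristic vector of $e\cap A$. Set
$$W=\sum_jw_j\chi_j\chi_j^{\mathsf T},\qquad \Phi=\sum_{i\ge0}\mathbf 1^{\mathsf T}W^i\mathbf 1,\qquad \Psi=\Phi+\sum_{v\in V}z_v(1-z_v).$$

Initially $w_j\le2^{-t_e}/(4|e|)$. By (1), the row sums of $W$ are at most $1/2$, so $\Psi\le 9n/4$. Since $W$ is entrywise nonnegative, $\Psi$ does not increase when $A$ shrinks.

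The matrix $W$ is positive semidefinite and has a nonnegative top eigenvector, so $\Phi\ge\sum_i\|W\|^i$. Thus, as long as $\Psi$ is finite,
$$\|W\|<1,\qquad \|(I-W)^{-1}\|\le\Psi,\qquad w_j\le1 .$$

It suffices to keep $\Psi$ finite. Indeed, $u_j\le0$ for both signs gives
$$|z(e)-z^0(e)|\le K\lambda_e|e|/4+s_e/\lambda_e=31\sqrt{|e|s_e}$$
while $e$ is watched. Once $|e\cap A|<K$, the further change is at most $K\le K\sqrt{|e|s_e}$. If $\lambda_e>1/K$, the total change is at most $|e|<K\sqrt{|e|s_e}$.

**Claim 3.2.** *At any point of $Q$ where $\Psi$ is finite, $Q$ has a direction $h\ne0$ along which $\Psi''\le-\|h\|^2$.*

*Proof.* Primes denote derivatives along $h$. Put $y=(I-W)^{-1}\mathbf 1$ and
$$c_j=w_j(\chi_j^{\mathsf T}y)^2,\qquad q(h)=\sum_jc_j(u_j')^2,\qquad d_v=\sum_{j:\,v\in e_j}c_j\lambda_j^2\quad(v\in A).$$
Differentiating $\Phi=\mathbf 1^{\mathsf T}(I-W)^{-1}\mathbf 1$ twice gives
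$$\Phi''=y^{\mathsf T}W''y+2(W'y)^{\mathsf T}(I-W)^{-1}(W'y),\qquad y^{\mathsf T}W''y=q(h)-2K\sum_vd_vh_v^2 .$$
Let $N$ be the matrix with columns $\sqrt{w_j}\chi_j$, and let $\xi_j=\sqrt{w_j}\,u_j'\,\chi_j^{\mathsf T}y$. Then $NN^{\mathsf T}=W$ and $W'y=N\xi$. Hence $\|W'y\|^2\le\|\xi\|^2=q(h)$.

Each $\chi_j$ has at least $K$ ones, so $\operatorname{tr}W\le\mathbf 1^{\mathsf T}W\mathbf 1/K\le|A|/K$. Therefore at most $|A|/60$ eigenvalues of $W$ exceed $1/2$. We require $W'y$ to be orthogonal to their eigenvectors. These conditions are linear in $h$, and they leave a space $D$ of directions of $Q$ with $\dim D\ge|A|/12$. For $h\in D$ the second term of $\Phi''$ is at most $4\|W'y\|^2$, so
$$\Psi''\le5q(h)-\sum_v(2Kd_v+1)h_v^2-\|h\|^2 .\tag{2}$$

For $v\in e_j$ we have $|\partial u_j/\partial z_v|\le\lambda_j+K\lambda_j^2\le2\lambda_j$. Thus the coefficient of $h_v^2$ in $5q$ is at most $20d_v\le(2Kd_v+1)/12$. In the coordinates $\sqrt{2Kd_v+1}\,h_v$, the positive semidefinite form $5q$ therefore has trace at most $|A|/12\le\dim D$. So some nonzero $h\in D$ satisfies $5q(h)\le\sum_v(2Kd_v+1)h_v^2$, and (2) proves the claim. ∎

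The function $\Psi$ is lower semicontinuous, and by the claim it has no finite local minimum in the relative interior of $Q$. Its minimum over $Q$ is therefore attained on the boundary. This proves that the required steering exists.

For the running time, we maintain $\Psi\le4n$. At such a point $\|(I-W)^{-1}\|\le4n$ and all $w_j\le1$. Hence there is a polynomially bounded $L\ge1$ such that, within distance $\tau=1/(2L)$, the first three derivatives of $\Psi$ along unit vectors are at most $L$ in absolute value.

Gaussian elimination on a rational approximation of the Hessian gives an integer direction $h$ of $Q$, of polynomial bit size, with $\Psi''\le-1/2$ along $h/\|h\|$. Using an approximation of the gradient, we choose its sign so that $\Psi'\le\tau/24$ along $h/\|h\|$. We add to $z$ a power of two times $h$, of length $\theta\in[\tau/2,\tau]$, stopping early if we reach the boundary. By Taylor's theorem, a step of length $\theta\le\tau$ increases $\Psi$ by at most $\tau\theta/24-\theta^2/6$.

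A full step thus lowers $\Psi$ by at least $\tau^2/48$, and the last step of a round raises it by less than 1. So $\Psi\le4n$ persists, and there are $O(n/\tau^2)$ steps. Only the last step of a round introduces a denominator other than a power of two, and this factor has polynomial bit size. ∎

### 3.2. Rounding with two exceptional bases

The next lemma is the core of the paper. The empty set counts as a 0-block.

**Lemma 3.3.** *Let $V$ be a $k$-block, let $k=a+b$ with $a,b\ge1$, and let $H$ and $\eta_e$ be as in Lemma 3.1. In polynomial time one can find a partition $V=X\cup T\cup Y\cup T'$ and a vector $z\in[0,1]^V$ such that:*

1. *$X$ is an $(a-1)$-block, $Y$ is a $(b-1)$-block, and $T,T'$ are bases;*
2. *$z=1$ on $X$ and $z=0$ on $Y$;*
3. *$|z(e)-a|e|/k|\le\eta_e$ for all $e\in E(H)$.*

**Proof.** Let $P$ be the polytope of vectors $x\in[0,1]^V$ with $x(V)=a\,r(V)$ and
$$x(S)\le a\,r(S)\qquad\forall S\subseteq V,\tag{3}$$
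$$|S|-x(S)\le b\,r(S)\qquad\forall S\subseteq V.\tag{4}$$
By (F1), $P$ contains the constant vector $a/k$. Its integer points are the $a$-blocks whose complements are $b$-blocks.

We maintain a point $x\in P$, a chain $\mathcal L$ of sets tight for (3), and a chain $\mathcal L'$ of sets tight for (4). A *layer* is the difference of two consecutive members of a chain. An element $v$ is *fractional* if $0<x_v<1$. Every layer has an integer $x$-sum, so no layer has exactly one fractional element.

Some elements will be *released*. For a released element, $z_v$ is the value that $x_v$ had at the moment of release. For all other elements, $z_v=x_v$. The active set $A$ consists of the fractional elements that have not been released. The algorithm is given in Figure 1.

> 1. Set $x\equiv a/k$ and $\mathcal L=\mathcal L'=\{\emptyset,V\}$.
> 2. While $x$ is not integral:
>
>    (a) Extend $\mathcal L$ and $\mathcal L'$ to maximal chains of tight sets. Let $P_x$ be the minimal face of $P$ containing $x$.
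>
>    (b) Release every active element whose layer in $\mathcal L$ and whose layer in $\mathcal L'$ each contain exactly two fractional elements.
>
>    (c) If $P_x$ has a nonzero direction that vanishes on $A$, move $x$ along it to the boundary of $P_x$.
>
>    (d) Otherwise let $Q$ be the image of $P_x$ under $x\mapsto z$. Move $z$ to the boundary of $Q$ by Lemma 3.1, and move $x$ accordingly.

**Figure 1.** Rounding with released elements.

The point $x$ never leaves its current face. So tight sets stay tight, integral coordinates stay fixed, layers only get subdivided, and $A$ only shrinks. Separation over $P$ and Step 2a can be carried out by submodular function minimization.

**Claim 3.4.** *After Step 2b, $\dim P_x\ge|A|/6+1$.*

*Proof.* Let $F\ne\emptyset$ be the set of fractional elements. By (F3), the directions of $P_x$ are the vectors supported on $F$ that sum to zero on every layer of both chains.

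In each chain, let every layer that meets $F$ divide one token equally among its fractional elements. An element receives at most $1/2$ from each chain. An active element lies in some layer with at least three fractional elements, so it receives at most $1/2+1/3$ in total. Hence there are at most $|F|-|A|/6$ equations. They are linearly dependent, because those of either chain add up to the same equation. ∎

If $A=\emptyset$, the claim shows that Step 2c applies. That step does not change $z$. In Step 2d the map $x\mapsto z$ is one-to-one on $P_x$, so $\dim Q\ge|A|/6$. Each iteration lowers $\dim P_x$, so there are at most $n$ iterations. The executions of Step 2d thus form a descent, and property 3 follows from Lemma 3.1.

At the end, $X^*=\{v:x_v=1\}$ is an $a$-block and $Y^*=V\setminus X^*$ is a $b$-block.

**Claim 3.5.** *Each layer of the final chain $\mathcal L$ contains at most one released element of $X^*$. The same holds for $\mathcal L'$ and $Y^*$.*

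*Proof.* Let $v\ne v'$ be released elements in the same final layer of either chain, with $v$ released no later than $v'$. When $v$ was released, both were fractional and lay in a common layer. They were then the only fractional elements of that layer, so $x_v+x_{v'}=1$. Neither the sum over that layer nor its other coordinates changed afterwards. So exactly one of $v,v'$ is in $X^*$, and the other is in $Y^*$. ∎

Write $\mathcal L$ as $\emptyset=S_0\subset\dots\subset S_\ell=V$, and partition $X^*$ into bases $B_1,\dots,B_a$. Since $|X^*\cap S_j|=a\,r(S_j)$, we have $|B_i\cap S_j|=r(S_j)$ for all $i$ and $j$. Thus $B_i\cap(S_j\setminus S_{j-1})$ is a basis of the minor $(M|S_j)/S_{j-1}$.

Any union of one basis from each of these minors is a basis of $M$. We may therefore permute the indices $i$ separately in each layer. By Claim 3.5, we can do so in such a way that $B_1$ contains all released elements of $X^*$. Put $T=B_1$ and $X=X^*\setminus T$. Obtain $T'$ and $Y$ from $Y^*$ and $\mathcal L'$ in the same way. Property 1 holds by construction. Property 2 holds because $X\cup Y$ contains no released element. ∎

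### 3.3. Splitting and recursion

**Proof of Theorem 3.** We prove the bound
$$\Big|\,|X\cap e|-\frac ak|e|\,\Big|\le\frac{2|e|}{k}+3\eta_e\tag{5}$$
for either choice of $\eta_e$ in Lemma 3.1. Choice (a) gives the theorem. Note that $\eta_e$ does not increase when hyperedges are restricted to a subset of $V$. Let $b=k-a$.

*A light reserve.* Apply Lemma 3.3 with parameters $3$ and $k-3$, and let $R$ be the resulting 2-block on which the vector is 1. Then $V\setminus R$ is a $(k-2)$-block, and
$$|R\cap e|\le3|e|/k+\eta_e .\tag{6}$$
Partition $R$ into bases $R_1$ and $R_2$.

*A balanced set outside the reserve.* Apply Lemma 3.3 to $V\setminus R$, with parameters $a-1$ and $b-1$ and hyperedges $e\setminus R$. We obtain a partition $X_0\cup T\cup Y_0\cup T'$ and a vector $z$.

Round $z$ to the characteristic vector of a set $Z$ by another descent, ignoring the matroid. Here $A$ is the set of fractional coordinates, and $Q$ is the minimal face of the cube containing $z$. Integral coordinates are preserved, so $X_0\subseteq Z$ and $Z\cap Y_0=\emptyset$. With $p=(a-1)/(k-2)$,
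$$\big|\,|Z\cap e|-p\,|e\setminus R|\,\big|\le2\eta_e .\tag{7}$$

*Repair.* By (F2), $T\cup R_1$ splits into two bases, of which the first meets $T$ in $Z\cap T$. Likewise, $T'\cup R_2$ splits into two bases, of which the first meets $T'$ in $Z\cap T'$. Let $X$ be the union of $X_0$ and these two first bases. Then $X$ is an $a$-block, $V\setminus X$ is a $b$-block, and $X\setminus R=Z$.

By (6) and (7),
$$|X\cap e|\le p|e|+(1-p)|R\cap e|+2\eta_e\le\big(pk+3(1-p)\big)\frac{|e|}{k}+3\eta_e .$$
Here $pk+3(1-p)=a+2-p\le a+2$. The same calculation for the complement, with $1-p=(b-1)/(k-2)$, gives $|e\setminus X|\le(b+2)|e|/k+3\eta_e$. These two inequalities are (5). ∎

**Proof of Theorem 2.** Starting from $V$, use Theorem 3 to split every $m$-block with $m\ge4$ into a $\lfloor m/2\rfloor$-block and a $\lceil m/2\rceil$-block. Partition the final blocks into bases arbitrarily. The bound is trivial for $k\le3$, so assume $k\ge4$.

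Fix $e$, and put $\mu(U)=|U\cap e|/m+9\Delta$ for an $m$-block $U$. If an $a$-block $U'$ is split off from $U$, Theorem 3 gives $\mu(U')\le(1+2/a)\mu(U)$.

Let $a_0<a_1<\dots<a_q=k$ be the numbers of bases in the blocks on the path from a final block up to $V$. That final block has at most
$$\mu(V)\,(a_0+2)\prod_{i=1}^{q}(1+2/a_i)$$
elements in $e$. We have $a_0\in\{2,3\}$, $a_1\ge4$ and $a_{i+1}\ge2a_i-1$.

* If $a_0=2$, then $a_i>3\cdot2^{i-1}$ for $i\ge1$, and the factor multiplying $\mu(V)$ is at most $4\cdot\frac32\cdot\exp(2/3)<12$.
* If $a_0=3$, then $a_i>2^{i+1}$, and the factor is at most $5\cdot\frac75\cdot\exp(1/2)<12$.

Finally, $12\mu(V)=12|e|/k+108\Delta$. ∎

**Proof of Theorem 1.** It is enough to prove the general statement, since $t_e=\lceil\log2\Delta\rceil$ satisfies (1). We use the same recursion, but each $m$-block $U$ now carries a set $J$ of $m$ indices. When $U$ is split, $J$ is divided arbitrarily into two parts of the corresponding sizes.

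To split $U$, we use all hyperedges $e\cap U$ with $e\in E(H_i)$ and $i\in J$. The numbers $t_e+\lceil\log m\rceil$ satisfy (1) for this combined hypergraph, so (5) holds with choice (b).

Fix $i$ and $e\in E(H_i)$, and follow the blocks that carry $i$. Put $\mu=\mu(U)=|U\cap e|/m+t_e\ge1$. Then $|U\cap e|\le m\mu$. For $m\ge4$,
$$t_e+\lceil\log m\rceil+\log(4m\mu)\le2\mu+3+2\log m\le5\mu\log m .$$
Thus $\eta_e\le151\mu\sqrt{5m\log m}$ at this split. Each part $U'$ consists of at least $m/3$ bases, so (5) yields
$$\mu(U')\le\Big(1+O\big(\sqrt{(\log m)/m}\big)\Big)\mu(U).$$

The values of $m$ decrease geometrically, so the product of these factors is bounded by an absolute constant. The final block $U$ carrying $i$ consists of at most three bases, one of which we name $B_i$. Hence $|B_i\cap e|\le3\mu(U)=O(|e|/k+t_e)$. There are fewer than $k$ splits, so the running time is polynomial. ∎

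**Remark 1.** For no constant $\alpha\ge1$ can the bound of Theorem 1 be replaced by $\alpha|e|/k+o(\log\Delta)$. Take $k=\lceil2\alpha\rceil$, and let $M$ be the direct sum of $q$ parallel classes of size $k$. Let the hyperedges be all the bases of $M$, so that $\Delta=k^{q-1}$. Every basis meets some hyperedge, namely itself, in $q$ elements, while $\alpha|e|/k\le q/2$. The additive term must therefore be at least $q/2\ge\log\Delta/(2\log k)$.

## 4. Minimum Bounded Degree Basis Packing

We use Theorem 2 of [15]. Given a matroid, costs, and feasible upper bounds on a hypergraph of maximum degree $\Delta$, it finds in polynomial time a basis that exceeds each bound by at most $\Delta-1$ and costs no more than the best feasible basis. We apply it to $\Delta$ copies of the problem, so that its error is shared among the copies.

**Proof of Theorem 4.** Let $M_1$ be the union of $k$ copies of $M$. Since the instance is feasible, the bases of $M_1$ are the $k$-blocks of $M$. Let $M_2$ arise from $M_1$ by replacing each element with $\Delta$ parallel copies, which inherit its cost and its hyperedges. The maximum degree is still $\Delta$.

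An optimal solution yields a $\Delta$-block of $M_2$ of cost $\Delta\cdot\mathrm{OPT}$, with at most $\Delta kg(e)$ elements in each $e$. Apply the result of [15] to the union of $\Delta$ copies of $M_2$. It returns a $\Delta$-block of $M_2$ of cost at most $\Delta\cdot\mathrm{OPT}$, with fewer than $\Delta(kg(e)+1)$ elements in each $e$.

Partition this block into $\Delta$ bases of $M_2$ by Theorem 1, and take the cheapest one. It corresponds to a $k$-block $U$ of $M$ of cost at most OPT, with
$$|U\cap e|\le C\big(kg(e)+1+\log2\Delta\big).$$
Now apply Theorem 1 to $M|U$. The total cost is unchanged, and each of the $k$ bases has at most
$$C\big(|U\cap e|/k+\log2\Delta\big)=O\big(g(e)+\log2\Delta\big)$$
elements in $e$. ∎

## 5. Concluding Remarks

Unlike the guarantees of [15] for one basis, Theorems 1, 2 and 4 lose a constant factor, and they give no lower bounds for individual bases. In particular, Theorems 1 and 2 say nothing for small $k$. They do not settle the additive conjecture of [2], or whether the additive $O(\log k)$ of [12] can be made constant.

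The term $2|e|/k$ in Theorem 3 comes entirely from the reserve, whose division we do not control. We leave open whether it can be removed, and whether every $k$-block has a partition into bases with an additive error depending only on $\Delta$.
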